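# THE DETERMINISTIC PROJECTION COMPLEXITY OF STRONGLY CONVEX OPTIMIZATION OVER PRODUCTS OF LOW-DIMENSIONAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a known smooth, strongly convex function with condition number $\kappa$. Let $X$ be a product of $m$ closed convex sets of dimension at most $d$ that can be examined only by Euclidean projection. We ask how many projections are needed to minimize $\phi$ over $X$ when all other computation is free. Accelerated gradient projection uses about $\kappa^{1/2}$. We show that for each fixed $d\ge2$ about $\kappa^{1/2-1/d}$ suffice, up to logarithmic factors in $m$, $\kappa$ and the accuracy. For $d\ge3$ no deterministic method attains a smaller exponent, even if $\phi$ is quadratic. For randomized methods and $d\ge9$ we prove a lower bound with exponent $1/2-3/(d-2)$. The upper bound also applies to regularized partially separable convex functions whose smooth elements, each of at most $d$ variables, can be evaluated separately.

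**Key words.** two-metric projection, oracle complexity, decomposition, level methods, partially separable functions

## 1. Introduction.

Many large optimization problems have the form

$$\text{minimize }\phi(x)\quad\text{subject to }x\in X=X_1\times\cdots\times X_m, \tag{1}$$

where each $X_i$ is a nonempty closed convex subset of a Euclidean space of dimension at most $d$. Typically $d$ is small, $m$ is very large, and $\phi$ couples all the blocks. We assume that $\phi$ is 1-strongly convex and has a $\kappa$-Lipschitz gradient. Given $x^0\in X$, an *$\varepsilon$-solution* is a point $x\in X$ with

$$\phi(x)-\phi^*\le\varepsilon\,[\phi(x^0)-\phi^*],$$

where $\phi^*$ is the optimal value and $0<\varepsilon\le1$.

Euclidean projection on $X$ splits into $m$ small problems. Projection in the metric of the Hessian, which Newton's method calls for, does not. Gafni and Bertsekas [1], extending [2], kept the first metric for projecting and used the second only to scale the gradient. They showed that limit points are critical. For polyhedral $X$ they also showed that the method can reduce to Newton's method near a nondegenerate solution. This leaves open how much can be gained *globally* from knowledge of $\phi$ when $X$ is reached only through its cheap projection.

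We pose this question without reference to a particular method. The function $\phi$ is given in full, and exact computation with it is free. The sets are unknown. One *projection* returns the Euclidean projection of one chosen point on each $X_i$. In a decomposition scheme this is one round of communication with the owners of the sets.

Accelerated gradient projection [3] finds an $\varepsilon$-solution with $O(\sqrt\kappa\,\ln(2\kappa/\varepsilon))$ projections, using nothing about $\phi$ beyond its gradients. Our main result is that, for deterministic methods, the correct exponent of $\kappa$ is $1/2-1/d$. Throughout, implied constants depend only on $d$.

- For every $d\ge2$, a deterministic method finds an $\varepsilon$-solution with
$$O\big(\kappa^{1/2-1/d}\,\ln^3(2m\kappa)\,\ln(2\kappa/\varepsilon)\big) \tag{2}$$
projections (Proposition 3). No smoothness of the sets and no nondegeneracy is assumed.
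- For every $d\ge3$ and all large $\kappa$, every deterministic method needs
$$\Omega\big(\kappa^{1/2-1/d}/\ln\kappa\big) \tag{3}$$
projections to guarantee a $(1/\kappa)$-solution. This holds for one fixed quadratic $\phi$ and $m\le\kappa^{3/2}$ (Proposition 4).

Thus products of planar sets need only polylogarithmically many projections. The exponent is $1/6$ for $d=3$ and $1/4$ for $d=4$, and it tends to $1/2$ as $d$ grows.

These are statements about information, not running time. Our method solves convex master problems that may be expensive, and its constants grow at least exponentially with $d$. For randomized methods we prove only a weaker lower bound, and their exact exponent remains open.

We know of no earlier bound for (1), for any $d\ge3$, that has an exponent below $1/2$ and is polylogarithmic in $m$. The closest work is as follows.

- The classical $\sqrt\kappa$ lower bounds [3], [4] hide the objective, which here is known.
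- Cutting plane bounds [4] avoid powers of $\kappa$ but grow at least linearly with $m$.
- Hochbaum and Shanthikumar [5] treat separable convex costs, which correspond to $d=1$.
- In a closely related model, Dong, Jiang, Lee, Padmanabhan and Ye [6] need a nearly linear total number of single-block queries. Their queries are sequential, so this does not bound the number of rounds below $m$.
- The global analyses of two-metric methods in [7], [8], and the projection lower bounds in [9], concern nonconvex objectives.

The exponent comes from balancing two costs. We first approximate each block with relative error $\beta$. Because only a constant fraction of the possible progress is sought, two of the $d$ dimensions can be treated coarsely, and about $\beta^{-(d-2)/2}$ projections suffice. We then remove the remaining error in about $\beta\sqrt\kappa$ adaptive rounds. The two costs agree at $\beta=\kappa^{-1/d}$.

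Several tools are borrowed:

- the polytope approximation of Dudley [10] and Bronshtein and Ivanov [11];
- level methods with a fixed center [12], [13];
- the chaining argument of the Rademacher–Menshov inequality;
- continuous exponential weights [14], combined with nets [15] in the spirit of Clarkson's reweighting [16];
- for the lower bounds, resisting oracles [4], pointer chasing [17] and polynomial designs [18].

Section 2 describes the method, and § 3 proves (2). Section 4 proves (3). Variations, including randomized methods, are discussed in § 5, and § 6 treats partially separable functions.

## 2. The basic cycle and its approximation properties.

It is convenient to treat the more general problem

$$\text{minimize } f(x)+g(x),\qquad g(x)=\sum_{i=1}^m g_i(x_i),\quad x_i\in R^d,\quad d\ge2. \tag{4}$$

Here $f$ is known and convex, with a $(\kappa-1)$-Lipschitz gradient. Each $g_i$ is closed, proper and 1-strongly convex, so its conjugate $h_i$ is finite and has a 1-Lipschitz gradient. A *call* returns $h_i(s_i)$ and $\nabla h_i(s_i)$ at one chosen point $s_i$ for every $i$. We write $|\cdot|$ for the Euclidean norm and $h(s)=\sum_i h_i(s_i)$.

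To obtain (1), pad the smaller blocks with coordinates fixed at zero. Take $f=\phi-\frac12|x|^2$, and let $g_i$ equal $\frac12|x_i|^2$ on $X_i$ and $+\infty$ elsewhere. If $P_i$ denotes projection on $X_i$, then

$$\nabla h_i(s)=P_i(s),\qquad h_i(s)=\langle s,P_i(s)\rangle-\tfrac12|P_i(s)|^2 .$$

A call is therefore one projection.

The dual function

$$D(s)=\inf_x\{f(x)+\langle s,x\rangle\}-h(s)$$

is a lower bound on the optimal value of (4). A *state* consists of a point $\bar x$, numbers $v_i\ge g_i(\bar x_i)$, and a point $\bar s$ with $D(\bar s)$ finite. Its *gap* is

$$\Delta=f(\bar x)+\sum_i v_i-D(\bar s).$$

One cycle of the method will reduce the gap by a constant factor.

**Normalization.** Given a state with $\Delta>0$, replace $f$ and $g_i$ by

$$\frac{f(\bar x+\sqrt\Delta\,x)-f(\bar x)+\sqrt\Delta\langle\bar s,x\rangle}{\Delta},\qquad \frac{g_i(\bar x_i+\sqrt\Delta\,x_i)-v_i-\sqrt\Delta\langle\bar s_i,x_i\rangle}{\Delta}.$$

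The curvature assumptions are preserved, and a call for the new problem is a call for the old one. We may thus assume that the state is zero and its gap is one:

$$f(0)=0,\qquad g_i(0)\le0,\qquad \inf f-h(0)=-1. \tag{5}$$

Put

$$\tau=\frac1m,\quad \eta=\frac1{32},\quad \beta=\kappa^{-1/d},\quad M=2+2d\kappa,\quad B=[-\sqrt{2\kappa},\sqrt{2\kappa}\,]^d,\quad L=\ln(2m\kappa).$$

Let $\Gamma$ consist of $\tau,2\tau,4\tau,\dots$, up to the first term that is at least $2M$. Thus $\Gamma$ has $O(L)$ elements. By (5) and the Lipschitz continuity of $\nabla h_i$,

$$h_i\ge0,\qquad h(0)\le1,\qquad |\nabla h_i(0)|^2\le2h_i(0),\qquad h_i\le M\ \text{ on }B. \tag{6}$$

**Models.** Let $p$ range over the points evaluated so far in block $i$ during the cycle. These always include $0$. Define

$$\underline g_i(x)=\max_p\big\{\langle p,x\rangle-h_i(p)+\tfrac12|x-\nabla h_i(p)|^2\big\},$$

$$\underline h_i(s)=\max\big\{0,\ \max_p\,[h_i(p)+\langle\nabla h_i(p),s-p\rangle]\big\}.$$

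Then $\underline g_i\le g_i$ and $\underline h_i\le h_i$, and both models increase as points are added. The conjugate $\overline g_i$ of $\underline h_i$ is polyhedral with bounded domain. It satisfies $\overline g_i\ge g_i$ and $\overline g_i(0)\le0$. Sums over $i$ are again written without the subscript.

The following lemma is proved in Appendix A.

LEMMA 1.

a) *Let $F$ be a facet of a cube $[-r,r]^d\subset B$, and let $\gamma\in\Gamma$. With $O(\beta^{-(d-2)/2}L)$ evaluations in block $i$ one can find a set $Y\subset F$ of evaluated points with the following properties. First, $h_i\le2\gamma$ on $Y$. Second, from then on every $s\in F$ with $\underline h_i(s)\le\gamma$ lies within distance $\beta r$ of the convex hull of $Y$.*

b) *Every log-concave probability density on $R^d$ has a net, that is, a set of $O(1)$ points meeting every convex set of probability greater than $1/10$.*

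c) *Let $\nu$ be a probability measure with a log-concave density. If $u$ is a finite concave function with $u\le1$ and $\nu(u>0)\le1/10$, then $\int e^u\,d\nu\le1$.*

Let $T=2^J$ be the least power of two that is at least $C\kappa^{1/2-1/d}L^2$. The constant $C$ depends only on $d$ and is fixed in § 3. A cycle has three steps, in which all blocks are evaluated in parallel.

*Step* 1. Evaluate at $0$. Apply Lemma 1a) for every $\gamma\in\Gamma$ and every facet of every cube with
$$r=\tau(1+\eta)^j\le\sqrt{2\kappa},\qquad j=0,1,\dots.$$

*Step* 2. For $t=1,\dots,T$ do the following.

(i) For each block $i$ and each $\omega\in\Gamma$, evaluate at the points of a net for the density on $B$ proportional to

$$\exp\Big(\sum_{t'<t}\min\{1,\ \ell_i^{t'}(s)/\omega\}\Big). \tag{7}$$

The concave functions $\ell_i^{t'}$ are defined in (9) below.

(ii) If $\min(f+\underline g)>-\frac12$, let $\hat x$ be the minimizer, replace $\bar s$ by $-\nabla f(\hat x)$, and end the cycle. Otherwise set

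$$x^t=\arg\min\{\,|x|\ \mid\ f(x)+\underline g(x)\le-\tfrac12\}. \tag{8}$$

Using the current models, record

$$a_i^t=\tfrac14\underline g_i(x_i^t),\qquad c_i^t=a_i^t+\eta\,(a_i^t+h_i(0)),\qquad \ell_i^t(s)=\tfrac14\langle s,x_i^t\rangle-\underline h_i(s)-c_i^t. \tag{9}$$

*Step* 3. Let $x'$ minimize $f+\overline g$. Replace $\bar x$ by $x'$, and $v_i$ by $\overline g_i(x_i')$.

Step 1 makes $O(\beta^{-(d-2)/2}L^3)$ calls and Step 2 makes $O(TL)$. Both counts are $O(\kappa^{1/2-1/d}L^3)$.

The function $\ell_i^t$ measures how far $c_i^t$ may underestimate the cost of the shortened step $\frac14x_i^t$. The next proposition shows that Step 1 makes this error small.

PROPOSITION 1. *For every point $x^t$ generated in Step 2 and every block $i$:*

a) $|x^t|\le3$ *and* $\frac14f(x^t)+\sum_i c_i^t\le-\frac3{32}$.

b) $|\ell_i^t|\le2M$ *on $B$, and $\ell_i^t(p)\le0$ at every point $p$ evaluated before $x^t$ was chosen.*

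c) $\ell_i^t(s)\le\beta\,|x_i^t|\,|s|+3\sqrt d\,\tau$ *for all $s\in B$.*

*Proof.* a) The term $p=0$ in $\underline g_i$ gives $\underline g_i+h_i(0)\ge0$. Together with (5) and (8) it also gives

$$\tfrac12|x^t-\nabla h(0)|^2\le\underline g(x^t)+h(0)\le-\tfrac12-\inf f+h(0)=\tfrac12. \tag{10}$$

By (6), $|x^t|\le1+\sqrt2\le3$. Moreover,

$$a_i^t+h_i(0)\ge0,\qquad \sum_i(a_i^t+h_i(0))\le\tfrac18+\tfrac34\le1 .$$

Hence $\frac14f(x^t)+\sum_i c_i^t\le-\frac18+\eta=-\frac3{32}$.

b) The estimates in a) give $|c_i^t|\le1$. So $|\ell_i^t|\le\sqrt M+M+1\le2M$ on $B$.

At an evaluated point $p$ we have $\underline h_i(p)=h_i(p)$ and $c_i^t\ge a_i^t\ge\frac14[\langle p,x_i^t\rangle-h_i(p)]$. Therefore $\ell_i^t(p)\le-\frac34h_i(p)\le0$.

c) We drop the indices $i$ and $t$. Suppose first that $|s|_\infty<\tau$. Since $\underline h(s)\ge h(0)-\sqrt2\,|s|$ and $c\ge a\ge-h(0)$, we get $\ell(s)\le3|s|\le3\sqrt d\,\tau$.

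Otherwise $s=(1+\lambda)s'$, where $0\le\lambda\le\eta$ and $s'$ lies on a facet used in Step 1. Let $\gamma$ be the least element of $\Gamma$ with $\gamma\ge\underline h(s')$, so that $\gamma\le2\underline h(s')+\tau$. By Lemma 1a), $s'$ is within $\beta|s'|$ of a convex combination of evaluated points at which $h\le2\gamma$. Averaging the corresponding terms of $\underline g$ gives

$$\underline g(x)\ge\langle s',x\rangle-\beta|x||s'|-4\underline h(s')-2\tau .$$

Multiply by $(1+\lambda)/4$. By convexity, $(1+\lambda)\underline h(s')\le\underline h(s)+\lambda h(0)$. We obtain

$$\tfrac14\langle s,x\rangle-\underline h(s)-a-\lambda(a+h(0))\le\beta|x||s|+\tau .$$

Since $a+h(0)\ge0$ and $\lambda\le\eta$, the left side is at least $\ell(s)$. Q.E.D.

## 3. Convergence analysis.

Two further facts drive the analysis. The points (8) cannot be large in a fresh set of blocks in every round. In addition, the errors in one block accumulate over all $T$ rounds to little more than the largest of them.

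In the next two lemmas we assume that the cycle reaches Step 3, and we put $\rho_i=\max_t|x_i^t|$.

LEMMA 2. $\sum_i\rho_i^2\le9(J+1)^2$.

*Proof.* In this proof let $x^0=0$. The sets in (8) are convex and decrease with $t$, so

$$|x^b-x^a|^2\le|x^b|^2-|x^a|^2\qquad(0\le a\le b\le T).$$

Each interval $[0,t]$ is a union of at most $J+1$ dyadic subintervals of $[0,T]$. By the Cauchy–Schwarz inequality,

$$\rho_i^2\le(J+1)\sum_{[a,b]\text{ dyadic}}|x_i^b-x_i^a|^2 .$$

Now sum over $i$. The intervals of each of the $J+1$ lengths contribute at most $|x^T|^2\le9$. Q.E.D.

LEMMA 3. *Let $Q=2+2d\ln(2MT/\tau)$. For every $i$ and every $s\in B$,*

$$\sum_{t=1}^T\ell_i^t(s)\le Q\,\big(2\beta\rho_i|s|+6\sqrt d\,\tau\big).$$

*Proof.* Fix $i$ and $s$. Let $\omega$ be the least element of $\Gamma$ with $\omega\ge\max_t\ell_i^t(s)$. It exists by Proposition 1b), and by Proposition 1c) it is at most $2\beta\rho_i|s|+6\sqrt d\,\tau$. Put

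$$u_t=\min\{1,\ell_i^t/\omega\},\qquad U=\sum_{t=1}^T u_t .$$

By Proposition 1b), the convex set $\{u_t>0\}$ misses the net evaluated in round $t$. Its probability under (7) is therefore at most $1/10$. Lemma 1c), applied for $t=1,\dots,T$, gives

$$\int_Be^{U}\le\operatorname{vol}B .$$

The function $U$ is concave, and $U\ge-2MT/\tau$ on $B$. Let $\lambda=\tau/(2MT)$. Then $U\ge(1-\lambda)U(s)-1$ on the set $s+\lambda(B-s)$, whose volume is $\lambda^d\operatorname{vol}B$. Hence

$$(1-\lambda)U(s)\le1+d\ln(1/\lambda),$$

and so $U(s)\le Q$. By the choice of $\omega$ we have $\sum_t\ell_i^t(s)=\omega U(s)$. Q.E.D.

PROPOSITION 2. *If $C$ is large enough, a cycle multiplies the gap by at most $15/16$.*

*Proof.* Suppose the cycle ends in Step 2. Then $s=-\nabla f(\hat x)$ is a subgradient of $\underline g$ at $\hat x$. Since $\underline g\le g$, the conjugate of $\underline g$ is at least $h$. It follows that

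$$D(s)\ge f(\hat x)+\underline g(\hat x)>-\tfrac12,$$

and the gap is at least halved.

Suppose now that the cycle reaches Step 3, and put $s=-\nabla f(x')$. We have $f(x')+\overline g(x')\le0$ and $\overline g\ge-h(0)$. By (5), $f(x')-\inf f\le1$. Consequently $|s|^2\le2\kappa$, and each $s_i$ lies in $B$.

Let $y=\frac1{4T}\sum_t x^t$. The vector $s$ is a subgradient of $\overline g$ at $x'$, and $x'$ minimizes $f+\langle s,\cdot\rangle$. Therefore

$$f(x')+\overline g(x')=f(x')+\langle s,x'\rangle-\underline h(s)\le f(y)+\langle s,y\rangle-\underline h(s).$$

Convexity and $f(0)=0$ give $f(y)\le\frac1{4T}\sum_t f(x^t)$. Also, the final model $\underline h_i$ dominates the earlier ones. Using Proposition 1a), then Lemmas 3 and 2, we obtain

$$\begin{aligned}f(x')+\overline g(x')&\le-\frac3{32}+\frac1T\sum_i\sum_t\ell_i^t(s_i)\\&\le-\frac3{32}+\frac QT\Big(6(J+1)\beta\sqrt{2\kappa}+6\sqrt d\Big).\end{aligned}$$

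Here $\beta\sqrt\kappa=\kappa^{1/2-1/d}\ge1$, and both $Q$ and $J+1$ are $O(L+\ln C)$. The last term is thus $O((\ln C)^2/C)$, which is at most $1/32$ for large $C$. The new gap is then at most $1-1/16$. Q.E.D.

We can now prove the main upper bound.

PROPOSITION 3. *Let $d\ge2$. For problem* (1), *with $\phi$ known, 1-strongly convex and having a $\kappa$-Lipschitz gradient, the method finds an $\varepsilon$-solution with*

$$O\big(\kappa^{1/2-1/d}\ln^3(2m\kappa)\ln(2\kappa/\varepsilon)\big)$$

*Euclidean projections.*

*Proof.* Start from $\bar x=x^0$, $v_i=g_i(x_i^0)$ and $\bar s=-\nabla f(x^0)$. With $z=\nabla h(\bar s)$, the gap is

$$\Delta_0=g(x^0)-g(z)-\langle\nabla f(x^0),z-x^0\rangle .$$

For $0\le\lambda\le1$, the curvature assumptions give

$$\phi(x^0+\lambda(z-x^0))\le\phi(x^0)-\lambda\Delta_0+\tfrac12\big[(\kappa-1)\lambda^2-\lambda(1-\lambda)\big]|z-x^0|^2 .$$

Taking $\lambda=1/\kappa$ shows that $\Delta_0\le\kappa[\phi(x^0)-\phi^*]$. Every state has $\bar x\in X$ and $\phi(\bar x)-\phi^*\le\Delta$. By Proposition 2, $O(\ln(2\kappa/\varepsilon))$ cycles suffice. Q.E.D.

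## 4. The rate cannot be improved.

PROPOSITION 4. *Let $d\ge3$. There is $c>0$ such that for all large $\kappa$ there is a quadratic $\phi$, with Hessian eigenvalues $1$ and $\kappa$, on $m\le\kappa^{3/2}$ blocks of dimension at most $d$, with the following property. Every deterministic method that makes at most $c\kappa^{1/2-1/d}/\ln\kappa$ projections fails to return a $(1/\kappa)$-solution for some product of compact convex sets containing $x^0=0$.*

The proof hides a path in a layered graph by cutting small caps from circular cones. The symbols $T$ and $\ell$ are reused in this section.

**The blocks.** Let

$$K=\{(u,v)\in R\times R^{d-1}\mid |v|\le u\le1\}.$$

For any $A\ge2$ there are unit vectors $e_1,\dots,e_A\in R^{d-1}$ at mutual distance $\Omega(A^{-1/(d-2)})$. Hence, for $\delta=c_dA^{-2/(d-2)}\le\frac12$ with a suitable $c_d>0$,

$$|e_j+e_{j'}|\le2(1-\delta)\qquad(j\ne j').$$

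Put $n_j=(1-\delta,-e_j)$. The inequality $\langle n_j,y\rangle\ge0$ is called *cut $j$*. We have

$$\langle n_j+n_{j'},y\rangle\ge0\qquad(y\in K,\ j\ne j'), \tag{11}$$

so a point of $K$ violates at most one cut.

Define the *outer point* $y_j^+=(1,e_j)$ and the *inner point* $y_j^0=(1,(1-\delta)e_j)$. Then

$$\langle n_j,y_j^+\rangle=-\delta,\qquad\langle n_j,y_j^0\rangle=0. \tag{12}$$

For $j'\ne j$, the inner product of $n_{j'}$ with either point lies in $[0,2]$. A *cell* is a block together with one of its $A$ possible cuts.

**The parameters.** Let $A$ be the largest power of two with $A/\delta\le\sqrt\kappa/7$. Then $A$ is of order $\kappa^{1/2-1/d}$. Let $q$ be the power of two in $[A/\delta,2A/\delta)$, and put

$$N=qA=2^k,\qquad T=\lfloor A/(32k)\rfloor,\qquad H=Tk+1\le A/16 .$$

**The objective.** There are $H$ layers. Each has two copies, numbered $0$ and $1$, of a family of cone blocks indexed by the plane $\mathbb F_q^2$.

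Fix $A$ slopes in $\mathbb F_q$ and identify them with the cuts. Number the $N$ lines having these slopes by $0,\dots,N-1$. In each copy a line owns $q$ cells, namely the cut given by its slope at each of its points. Every cell has one owner, and two lines share at most one point.

Form a graph whose nodes are the pairs $(\ell,a)$ of a layer and a line. For each bit $b$, an edge $(\ell,a,b)$ leads to $(\ell+1,\,2a+b\bmod N)$, or to a sink if $\ell=H$.

To an edge $e=(\ell,a,b)$ attach a vector $z_e$. At the cells of line $a$ in layer $\ell$, it equals the inner point in copy $b$ and the outer point in copy $1-b$. It is zero in all other blocks.

Each edge also has a scalar block, whose set is $[0,\sqrt q\,]$. In total $m\le4Hq^2\le\kappa^{3/2}$.

Let $\mathcal A$ be the affine space of vectors $(\sum_e\xi_ez_e,\ \sqrt q\,\xi)$, where $\xi$ ranges over the unit flows, of arbitrary signs, from node $(1,0)$ to the sink. Define

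$$\phi(x)=\tfrac12|x|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,\mathcal A)^2. \tag{13}$$

*Proof of Proposition* 4. Consider a method that makes $T-1$ projections, and regard its output as a $T$th query.

*Answering the queries.* All cone blocks start as $K$. We answer each query by projecting on the current sets. If the answer in a block violates a cut, that cell becomes *protected* and is never cut. All answers therefore remain correct when further cuts are made.

Call a node *heavy* if more than $q/2$ of its $2q$ cells are protected, and *light* otherwise. A layer has at most $2q^2T$ protected cells. The fraction of heavy nodes in it is thus at most $4T/A\le1/(8k)$.

Let segment $t$ consist of the layers $(t-1)k<\ell\le\min\{tk,H\}$. We build a path $(\ell,a_\ell)$ with bits $b_\ell$, starting at $a_1=0$ and adding one segment per query. We maintain the following invariant, which is trivial for $t=1$:

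> Before query $t$, the path has reached the first layer of segment $t$, and at least half of its continuations through that segment visit only light nodes.

On receiving query $t$, first compute the answers in the layers beyond segment $t$. These layers have no cuts yet. Protect the resulting cells.

Now suppose the bits of segments $t$ and $t+1$ are chosen uniformly at random. Each node visited in segment $t+1$ is then uniform, because it is determined by the preceding $k$ bits. So a heavy node is met in that segment with probability at most $1/8$. By Markov's inequality, the conditional probability exceeds $1/2$ for at most a quarter of the continuations through segment $t$.

Some continuation through segment $t$ therefore visits only light nodes and preserves the invariant. Choose one. For each layer $\ell$ of the segment, cut all unprotected cells of line $a_\ell$ in copy $b_\ell$. There are at least $q/2$ of them. Then answer the query in the remaining blocks.

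After query $T$ the node $(H,a_H)$ is light. Let $X$ be the current product set. Let $X^-$ be obtained from $X$ by also cutting the unprotected cells of $a_H$ in both copies of layer $H$. All answers are correct for $X$ and lie in $X^-$. In particular, if the output belongs to $X$, then it belongs to $X^-$.

*The optimal value over $X$ is small.* Send one unit of flow along the path, using either edge in the last layer. The resulting point of $\mathcal A$ lies in $X$. Its squared norm is at most $R^2:=5qH$. Hence

$$\phi^*\le\tfrac12R^2,\qquad\phi(0)\le\tfrac12(\kappa-1)R^2. \tag{14}$$

*The objective is large on $X^-$.* The cuts defining $X^-$ come in $H+1$ groups, one for each layer and copy in which cuts were made. Define a vector $s$ on the cone blocks by placing $n_j/(\delta|S|)$ at each cell of each group $S$, where $j$ is the cut of that cell. Since $|S|\ge q/2$,

$$|s|^2\le8H/(\delta^2q).$$

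Put $w_e=\langle s,z_e\rangle$ and $\bar w=8/(\delta q)$. By (12) there are three kinds of edges.

- The path edges with $\ell<H$ have $w_e=0$.
- The other edges leaving path nodes have $w_e=-1$. Call them *exits*. They include both edges leaving $(H,a_H)$.
- The edges leaving nodes off the path have $0\le w_e\le\bar w$, because two lines share at most one point.

Each path node after the first has one incoming edge that is not on the path. Call it an *entry*. For every unit flow $\xi$, conservation at the path nodes gives

$$\sum_{\text{exits}}\xi_e=1+\sum_{\text{entries}}\xi_e .$$

Also, the edges of each layer carry total flow one. Define

$$r_e=\bar w-\max\{w_e,0\}+\mathbf 1[e\text{ is an entry}]\ \ge0 .$$

Since $H\bar w\le\frac12$, every unit flow satisfies

$$\langle w,\xi\rangle+\langle r,\xi\rangle=-1+H\bar w\le-\tfrac12 .$$

Thus the linear functional $\sigma=(s,r/\sqrt q)$ is at most $-\frac12$ on $\mathcal A$. It is nonnegative on $X^-$. Using $A\le q$, we find

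$$|r|\le\sqrt H+\bar w\sqrt{2NH}\le13\sqrt H/\delta,\qquad|\sigma|^2\le177H/(\delta^2q).$$

Every $x\in X^-$ therefore has $\operatorname{dist}(x,\mathcal A)^2\ge\delta^2q/(708H)$. Our parameters give

$$\kappa-1\ge42(A/\delta)^2\ge10752\,(H/\delta)^2,$$

so $\phi(x)\ge\frac32R^2$ on $X^-$.

By (14), a feasible output has error at least $R^2$, and this exceeds $[\phi(0)-\phi^*]/\kappa$. Finally, $T-1=\Omega(\kappa^{1/2-1/d}/\ln\kappa)$. Q.E.D.

## 5. Variations on the model.

*Other projection metrics.* The proof of Proposition 4 uses only one property of the answers: in each block the answer minimizes, over that block's set, a function specified by the query. The bound therefore persists if the method may choose a new block diagonal metric for every projection, or may ask for linear minimization.

*Fixed accuracy.* A method that halves the error from every feasible starting point gives a $(1/\kappa)$-solution after $\lceil\log_2\kappa\rceil$ restarts. If it is deterministic and $d\ge3$, it needs $\Omega(\kappa^{1/2-1/d}/\ln^2\kappa)$ projections in the worst case.

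*Proximal terms.* Replace the constraints $x_i\in X_i$ by closed proper convex penalties $\psi_i(x_i)$, and take $g_i=\psi_i+\frac12|\cdot|^2$ in (4). Then $\nabla h_i$ is the proximal map of $\psi_i$. The bound (2) holds for the number of evaluations of these maps and of the penalties.

*Randomization.* The construction in § 4 reacts to the queries, so it applies only to deterministic methods. The following weaker bound is proved in Appendix B.

PROPOSITION 5. *Let $d\ge9$. There is $c>0$ such that for all large $\kappa$ there are a known objective $\phi$ as in* (1), *not necessarily quadratic, and a random product of $m\le\kappa^{3/2}$ compact convex sets in $R^d$ containing $x^0=0$, with the following property. Every randomized method that makes at most $c\kappa^{1/2-3/(d-2)}$ projections fails to return a $(1/\kappa)$-solution with probability at least $9/10$.*

## 6. Partially separable problems.

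The dual of (4) contains another familiar large-scale problem, the minimization of a partially separable function [19],

$$\Phi(w)=\frac\mu2|w|^2+\sum_{i=1}^m h_i(U_iw). \tag{15}$$

Here $\mu>0$ and the matrices $U_i$, each with $d$ rows, are known. The element functions $h_i$ are unknown, convex, and have 1-Lipschitz gradients. Let $U$ be the matrix obtained by stacking the $U_i$. Then $\kappa=1+\|U\|^2/\mu$ bounds the condition number of $\Phi$.

Accelerated gradient methods evaluate all the element gradients about $\sqrt\kappa$ times. We allow each element to be evaluated at its own point of $R^d$, and count one evaluation of every element as one call.

PROPOSITION 6. *Let $d\ge2$. From any $w^0$, the error $\Phi(w)-\min\Phi$ can be reduced by the factor $\varepsilon$ with the number of calls given by* (2).

*Proof.* In (4) let $g_i$ be the conjugate of $h_i$, and let $f(x)=|U'x|^2/(2\mu)$, where the prime denotes transposition. Then

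$$D(s)=-\min\{\Phi(w)\mid Uw=s\}.$$

Start from $\bar s=Uw^0$, $\bar x=\nabla h(\bar s)$ and $v_i=\langle\bar s_i,\bar x_i\rangle-h_i(\bar s_i)$. The gap is at most

$$f(\bar x)+g(\bar x)+\Phi(w^0)=\frac{|\nabla\Phi(w^0)|^2}{2\mu}\le\kappa\,[\Phi(w^0)-\min\Phi].$$

For any later state with gap $\Delta$, the least-norm solution of $Uw=\bar s$ satisfies $\Phi(w)\le\min\Phi+\Delta$. Proposition 2 completes the proof. Q.E.D.

This does not conflict with the classical lower bounds [3], [4], whose oracle reveals only the total gradient and does not expose the matrices $U_i$.

## Appendix A.

*Proof of Lemma* 1. a) We drop the index $i$ and work in the hyperplane containing $F$. Take the sphere of radius $2\sqrt d\,r$ about the center of $F$. On it choose $O(\beta^{-(d-2)/2})$ points such that every point of the sphere is within $\sqrt\beta\,r$ of one of them. Put $\lambda=\min\{\tau/M,\ \beta/(9d)\}$.

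For each chosen point $p$, run the center of gravity method, starting from $F$. Evaluate at the centroid $z$ of the current region.

- If $h(z)>2\gamma$, discard the points $s$ with $\langle\nabla h(z),s-z\rangle\ge0$.
- Otherwise add $z$ to $Y$, and discard the points $s$ with $\langle z-p,s-z\rangle\ge0$.

By Grünbaum's theorem [20], a halfspace whose boundary passes through the centroid of a convex body contains at least a fraction $1/e$ of its volume. After $O(L)$ steps the remaining volume is therefore less than $\lambda^{d-1}\operatorname{vol}F$.

Let $s\in F$ satisfy $\underline h(s)\le\gamma$. Some point $s'$ of $s+\lambda(F-s)$ has been discarded. By convexity, $\underline h(s')\le\gamma+\lambda M\le2\gamma$, so $s'$ was not discarded by the first rule. Hence some $z\in Y$ satisfies

$$|z-p|^2\le|s'-p|^2\le|s-p|^2+9d\lambda r^2\le|s-p|^2+\beta r^2. \tag{A.1}$$

In particular $Y$ is nonempty.

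Suppose $s$ is at distance $\theta>0$ from the convex hull of $Y$. There is a unit vector $u$, parallel to $F$, with $\langle u,z-s\rangle\le-\theta$ for all $z\in Y$. The ray from $s$ in direction $u$ meets the sphere at a point $s+tu$ with $t\ge r$. Take a chosen point $p=s+tu+e$ with $|e|^2\le\beta r^2$. For every $z\in Y$,

$$|z-p|^2-|s-p|^2=|z-s|^2-2\langle z-s,\,tu+e\rangle\ge2r\theta-\beta r^2 .$$

Comparison with (A.1) gives $\theta\le\beta r$.

b) After an affine change of variables, the density has mean zero and identity covariance. Such a log-concave density is bounded by a constant depending only on $d$ [21]. The ball of radius $\sqrt{20d}$ has probability at least $19/20$.

A convex set of probability greater than $1/10$ thus meets this ball in a convex set of volume $\Omega(1)$. Having bounded diameter, the intersection contains a ball of radius $\Omega(1)$. A fixed finite grid meets all such balls.

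c) Let $G(t)=\nu(u>t)$. By Prékopa's theorem [22] that marginals of log-concave functions are log-concave, $G$ is log-concave. We have

$$\int e^u\,d\nu-1=\int_0^1e^tG(t)\,dt-\int_{-\infty}^0e^t(1-G(t))\,dt. \tag{A.2}$$

Let $a=\inf\{a'>0\mid G(-a')\ge\frac12\}$. For $a'>a$ and $t>0$, log-concavity and $G(0)\le\frac1{10}$ give

$$G(t)\le\tfrac1{10}\,5^{-t/a'} .$$

The first integral on the right of (A.2) is therefore at most $\frac e{10}\min\{1,a\}$. The second is at least

$$\tfrac12(1-e^{-a})\ge\tfrac12(1-e^{-1})\min\{1,a\}.$$

Since $\frac e{10}<\frac12(1-e^{-1})$, the difference is nonpositive. Q.E.D.

## Appendix B.

*Proof of Proposition* 5. Let $q$ be the largest power of two not exceeding $\sqrt\kappa$. Use the cones of § 4 with $A=q^3$, so that $\delta$ is of order $q^{-6/(d-2)}$. Take $H=\lfloor\delta q/60\rfloor$ layers, each with one block for every point of $\mathbb F_q^2$.

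An *address* is a polynomial of degree at most three over $\mathbb F_q$. Exactly $q^3$ of their graphs pass through each point. We can therefore give each address its own cell at every point of its graph, in every layer. Two graphs share at most three points.

Choose sets $C_b\subset\mathbb F_q$, one for each address $b$, such that $|C_b\setminus C_{b'}|\ge q/5$ whenever $b\ne b'$. For large $q$, independent uniformly random subsets have this property by Hoeffding's inequality.

*The instance.* To a sequence of addresses $a_1=0,a_2,\dots,a_H$ attach a vector supported on the graph of $a_\ell$ in each layer $\ell$. At abscissa $j$ it equals the inner point of the cell of $a_\ell$ if $\ell<H$ and $j\in C_{a_{\ell+1}}$. Otherwise it equals the outer point. Its squared norm is at most $R^2:=2qH$. Define $\phi$ by (13), with $\mathcal A$ replaced by the convex hull of all these vectors.

In each layer $\ell<H$, give every address an independent uniform successor $b$, and cut the cells of that address whose abscissas lie in $C_b$. This defines $X$. Following successors from $a_1=0$ gives the *true sequence*. Its vector lies in $X$, so (14) holds. Let $X^-$ be obtained from $X$ by also cutting all cells of $a_H$ in layer $H$.

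*The objective is large on $X^-$.* Define $s$ by placing $5n_j/(\delta q)$ at every cut cell of each true address, where $j$ is the cut of that cell. Then $s$ is nonnegative on $X^-$, and $|s|^2\le50H/(\delta^2q)$.

Consider its inner product with the vector of an arbitrary sequence $a'$.

- A layer with $a'_\ell\ne a_\ell$ contributes at most $30/(\delta q)$.
- A layer with $a'_\ell=a_\ell$ contributes at most $0$. It contributes at most $-1$ if $\ell=H$ or $a'_{\ell+1}\ne a_{\ell+1}$, and at least one layer is of this last kind.

The total is at most $-\frac12$. Every point of $X^-$ is thus at squared distance at least $\delta^2q/(200H)$ from the convex hull. Since $H/\delta\le q/60$ and $\kappa-1\ge q^2/3$, we get $\phi\ge\frac32R^2$ on $X^-$.

*The last address stays hidden.* Say that a query *touches* a cell if its projection on the uncut set $K$ in that block violates the cell's cut. By (11), at most one cell per block is touched.

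If the touched cell is cut, the projection on $K$ intersected with that cut lies on the cutting hyperplane. By (11) it then satisfies all other cuts. The answer therefore depends only on which touched cells are cut.

Consider a method making $H-2$ projections. Fix its random choices, and regard its output as query $H-1$. Let $E_t$ be the event that the first $t$ queries touch no cell of $a_{t+1}$ in layer $t+1$. The event $E_0$ is certain.

Condition on all successors except that of $a_t$ in layer $t$. This determines whether $E_{t-1}$ holds, and on $E_{t-1}$ it determines the first $t$ queries. They touch at most $tq^2$ of the $q^4$ addresses in layer $t+1$, while $a_{t+1}$ is still uniform. Hence

$$\Pr(E_{t-1}\setminus E_t)\le t/q^2,\qquad \Pr(E_{H-1})\ge1-H^2/q^2\ge\tfrac9{10}.$$

On $E_{H-1}$ a feasible output lies in $X^-$, so by (14) it is not a $(1/\kappa)$-solution. Finally, $H$ is of order $\kappa^{1/2-3/(d-2)}$, and $m=Hq^2\le\kappa^{3/2}$. Q.E.D.
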